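\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Eapx}{\mathcal E_{\mathrm{apx}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}

\title{Entropy and the Optimal Cost of Likelihood Evaluation\\ in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

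\begin{abstract}
Diffusion models are used to draw samples and to evaluate likelihoods. The number of denoiser calls needed for sampling was settled recently. We determine it for likelihoods. If the target has Shannon entropy at most $H$, then $\widetilde\Theta(H/\eps)$ calls are necessary and sufficient to compute the log-likelihood of a test point to within $\eps\le1$ nats. The bound does not involve the ambient dimension, and the denoiser need only be accurate in $L^2$. Existing pathwise analyses give $\widetilde O(H/\eps^2)$. On the same class of targets that gives our lower bound, sampling costs only $\widetilde O(\sqrt H)$ calls. We also find the smallest gap of any variational bound computed with $N$ calls. It is $\widetilde\Theta(\min\{H/N,\,H^2/N^2\})$, with $H$ now the R\'enyi entropy of order $1/2$. The upper bounds come from a streaming algorithm that tracks the full posterior covariance with one random probe per step.
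\end{abstract}

\section{Introduction}
A trained diffusion model provides a denoiser for each noise level. From it one can generate samples, and one can compute the likelihood of a given point \cite{ho,song,kingma}. Likelihoods are needed for model comparison, compression and importance weighting. Both tasks are paid for in calls to the denoiser.

Aghapour, Bayraktar and Zhang \cite{abz} proposed measuring this cost by the entropy $H$ of the target instead of its dimension. They wrote the pathwise KL error of a $K$-step sampler as an area under the minimum mean square error (MMSE) curve, and bounded it by $\widetilde O(H^2/K)$. The bound was later improved to $\widetilde O(H/K)$ \cite{ab,wainwright}. For sampling, pathwise bounds have turned out to be pessimistic: $\widetilde O(\sqrt H)$ calls suffice for a target with $e^H$ atoms, with polylogarithmic dependence on the accuracy \cite{settling}.

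The pathwise KL error has a second meaning. It is the amount by which the variational bound underestimates the log-likelihood. This suggests that entropy governs the cost of likelihood evaluation too, and raises two questions. Can likelihoods be accelerated as much as samples? If not, is the MMSE area the true limit? We show that the answer to both is no.

Our contributions are the following.
\begin{itemize}
\item We give an estimator of the log-likelihood with error $\eps$ that uses $\widetilde O(H/\eps)$ calls (Theorem~\ref{thm:upper}). The calls can be made in parallel, and each is at a point with the training distribution. No derivative of the network is used or assumed to be accurate.
\item The estimator is a valid variational bound. Under the entropy condition of \cite{abz} its gap is $\widetilde O(H^2/K^2)$ (Theorem~\ref{thm:gap}).
\item We prove matching lower bounds for all adaptive randomized algorithms (Theorem~\ref{thm:lower}). In particular, likelihood evaluation is quadratically harder than sampling, and it has no dimension-free algorithm with cost polylogarithmic in $1/\eps$ and polynomial in $H$.
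\end{itemize}
The main new tool does not refer to diffusions.
\begin{itemize}
\item A positive semidefinite matrix supermartingale of trace at most one can be tracked for $n$ steps, from one noisy Gaussian matrix--vector product per step, with \emph{total} squared Frobenius error $O(\log^3 n)$ plus a noise term (Proposition~\ref{prop:track}).
\end{itemize}

\section{Related Work}
Entropy-based bounds for the frozen-denoiser sampler appear in \cite{abz,ab,wainwright}. High-accuracy sampling was obtained in \cite{ccdr}, a square-root lower bound in \cite{xp}, and matching upper bounds in \cite{settling,accuracy}. These faster samplers use rejection steps and do not return the density of their output.

Likelihoods are usually computed in one of two ways. The first integrates the divergence of the probability flow \cite{song}, with exact Jacobians, random trace estimates or a learned surrogate \cite{stad}. It relies on derivatives that an $L^2$ error bound does not control. The second evaluates a variational bound \cite{ho,kingma}, or a pointwise form of the I-MMSE identity \cite{vw,kong,skreta}; see \cite{ckmm} for a reduction from density estimation to score estimation along these lines. Combined with \cite{ab,wainwright}, the pathwise form gives error $\eps$ with $\widetilde O(H/\eps^2)$ calls. We know of no better general guarantee.

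It is well known that better reverse covariances tighten the variational bound \cite{nd,bao}. Matching the full covariance gives a pathwise error of second order in the step size, and can be implemented with Jacobian--vector products \cite{lanczos}. Rissanen, Heinonen and Solin \cite{hunch} estimate the covariance by quasi-Newton updates along the sampling path, for use in guidance. Our contribution is to show that two extra denoiser calls per step give the optimal rate, with a constant controlled by entropy and with no accuracy assumption on the Jacobian.

For a single positive semidefinite matrix, the optimal relative error of trace estimation from $N$ products is of order $1/N$ \cite{hutchpp}. Slowly changing sequences are treated in \cite{dm}. Our matrices may change quickly and are accessible only through noisy differences. Our update is related to Oja's rule \cite{oja}, and its potential to the matrix exponentiated gradient method \cite{trw}. The lower bound combines two known devices: random projections of unknown rank \cite{wwz}, and random codes that imitate a continuous prior \cite{hv,xp}.

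\section{Problem Setup}
Let $Z\sim p$ take values in the ball of radius $R$ in $\R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The letters $C,c$ denote positive universal constants, which may change from line to line.

\paragraph{Forward process.}
Let $X_t=Z+W_t$, with $W$ an independent Brownian motion, and let $p_t$ be the density of $X_t$. Fix $\delta>0$ and put $\Gamma=1/\delta$. We index time by the signal-to-noise ratio (SNR) $\gamma=1/t$ and set $U_\gamma=\gamma X_{1/\gamma}$, $U_0=0$. Then $U_\gamma-\gamma Z$ is a Brownian motion. Define
\[
\Phi(\gamma,u)=\log\E e^{\langle u,Z\rangle-\gamma|Z|^2/2},\qquad m=\nabla_u\Phi,\qquad \Sigma=\nabla_u^2\Phi .
\]
Thus $M_\gamma=m(\gamma,U_\gamma)$ and $\Sigma_\gamma=\Sigma(\gamma,U_\gamma)$ are the mean and covariance of $Z$ given $\mathcal F_\gamma=\sigma(U_s:s\le\gamma)$, and $\mmse(\gamma)=\E\tr\Sigma_\gamma$. If $\varphi_\delta$ is the density of $\mathcal N(0,\delta I)$, then
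\begin{equation}\label{eq:density}
\log p_\delta(x)=\log\varphi_\delta(x)+\Phi(\Gamma,\Gamma x).
\end{equation}
We use the following standard facts \cite{ls,gsv,am}. There is an $(\mathcal F_\gamma)$-Brownian motion $\bar W$ such that
\begin{equation}\label{eq:filter}
dU=M\,d\gamma+d\bar W,\qquad dM=\Sigma\,d\bar W,\qquad d\Phi(\gamma,U_\gamma)=\langle M,dU\rangle-\tfrac12|M|^2d\gamma .
\end{equation}
For $\gamma<\gamma'$,
\begin{equation}\label{eq:facts}
\E[\Sigma_{\gamma'}\mid\mathcal F_\gamma]\preceq\Sigma_\gamma,\qquad
\int_\gamma^{\gamma'}\E\|\Sigma_s\|^2ds=\mmse(\gamma)-\mmse(\gamma'),\qquad
I(Z;U_\gamma)=\frac12\int_0^\gamma\mmse(s)\,ds.
\end{equation}
Finally, whatever $p$ is, $U$ is a Markov process with backward transition
\begin{equation}\label{eq:bridge}
U_\gamma\mid U_{\gamma'}\ \sim\ \mathcal N\Big(\frac{\gamma}{\gamma'}U_{\gamma'},\ \frac{\gamma(\gamma'-\gamma)}{\gamma'}I\Big).
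\end{equation}

\paragraph{Likelihood evaluation.}
An algorithm receives a test point $x=X_\delta$. It may call a learned denoiser $\hat m(\gamma,u)$ at any $\gamma\in[0,\Gamma]$ and $u\in\R^d$. It returns an estimate $\widehat F(x)$ of $\log p_\delta(x)$. Probabilities refer to the test point and the randomness of the algorithm. The error of the denoiser is
\[
e(\gamma)^2=\E|\hat m(\gamma,U_\gamma)-M_\gamma|^2,\qquad
\Eapx=\sum_{k=1}^K(\gamma_k-\gamma_{k-1})\,e(\gamma_{k-1})^2,
\]
where $(\gamma_k)$ is the grid below. This is the approximation term of \cite{abz}. We assume that it is finite.

\begin{definition}
An algorithm is a \emph{variational bound} if $\int\E e^{\widehat F(x)}dx\le1$ for every denoiser $\hat m$. Its gap is $\Gap=\E[\log p_\delta(X_\delta)-\widehat F(X_\delta)]\in[0,\infty]$.
\end{definition}
This covers the usual evidence lower bound and its importance-weighted versions.

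\paragraph{The SNR grid.}
Let $b=1+\lceil\log_2\max\{1,\Gamma R^2\}\rceil$. Split $[0,\Gamma]$ into $b$ \emph{blocks}: the interval $[0,2^{1-b}\Gamma]$ and the intervals $[2^{-i}\Gamma,2^{1-i}\Gamma]$ for $1\le i<b$. Divide each block into $n\ge2$ equal steps, so that there are $K=bn$ steps in all. Put
\[
\ell=\log(\mathrm e+K+\Gamma R^2),
\]
and note that $b\le4\ell$. Within a block $\mathcal I$ we write $\Delta=|\mathcal I|/n$ for the step and $s_j=s_0+j\Delta$ for the grid points, and we abbreviate $U_j=U_{s_j}$ and $\Sigma_j=\Sigma_{s_j}$.

\paragraph{Error decomposition.}
Given $x$, set $U_\Gamma=\Gamma x$ and draw the other grid values from \eqref{eq:bridge}. When $x=X_\delta$ these values have the law of the process $U$, and we identify them with it. Suppose that for each step we have a bounded matrix $\hat\Sigma_j\succeq0$, computed from the grid values up to $s_j$ and from independent randomness. Put $\hat m_j=\hat m(s_j,U_j)$, $v_j=U_{j+1}-U_j-\Delta\hat m_j$ and $T_u(S)=S(I+uS)^{-1}$. Define
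\begin{align}
F_j&=\langle\hat m_j,U_{j+1}-U_j\rangle-\frac\Delta2|\hat m_j|^2+\frac12v_j^\top T_\Delta(\hat\Sigma_j)v_j-\frac12\log\det(I+\Delta\hat\Sigma_j),\label{eq:Fj}\\
\widehat F(x)&=\log\varphi_\delta(x)+\sum_{\text{blocks}}\ \sum_{j=0}^{n-1}F_j.\label{eq:estimator}
\end{align}
For $s\in[s_j,s_{j+1})$ let
\[
\widetilde M_s=\hat m_j+T_{s-s_j}(\hat\Sigma_j)\big(U_s-U_j-(s-s_j)\hat m_j\big),\qquad a_s=M_s-\widetilde M_s .
\]
Here $\widetilde M_s$ is the Kalman filter started from the belief $Z\sim\mathcal N(\hat m_j,\hat\Sigma_j)$.

\begin{proposition}\label{prop:error}
The estimator \eqref{eq:estimator} is a variational bound, and
\begin{equation}\label{eq:error}
\log p_\delta(X_\delta)-\widehat F(X_\delta)=\int_0^\Gamma\langle a_s,d\bar W_s\rangle+\frac12\int_0^\Gamma|a_s|^2ds .
\end{equation}
For each block $\mathcal I$ and each stopping time $\tau\le\infty$,
\begin{equation}\label{eq:energy}
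\E\int_{\mathcal I}|a_s|^2\indic_{s<\tau}\,ds\le\Delta\sum_{j=0}^{n-1}e(s_j)^2+\Delta\sum_{j=0}^{n-1}\E\int_{s_j}^{s_{j+1}}\|\Sigma_s-T_{s-s_j}(\hat\Sigma_j)\|^2\indic_{s<\tau}\,ds .
\end{equation}
\end{proposition}

With $\hat\Sigma_j=0$, the estimator is the variational bound of the frozen-denoiser sampler. Its discretization error is the MMSE area of \cite{abz}, of order $H/K$, so the stochastic integral in \eqref{eq:error} has size $\sqrt{H/K}$. To do better we must predict $\Sigma_j$ in Frobenius norm. Computing it exactly would take $d$ Jacobian--vector products at every step.

\section{Main Results}
\begin{assumption}\label{ass}
We have $|Z|\le R$ and $I(Z;X_\delta)\le H$, where $R$ and $H\ge1$ are known.
\end{assumption}

\begin{remark}
For a discrete target, any bound $H\ge1$ on the Shannon entropy will do. For any target, the training loss supplies a bound on the mutual information, because \eqref{eq:facts} gives
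\[
I(Z;X_\delta)\le\frac12\sum_{k}(\gamma_k-\gamma_{k-1})\,\E|Z-\hat m(\gamma_{k-1},U_{\gamma_{k-1}})|^2 .
\]
The radius $R$ enters our results only through $\ell$.
\end{remark}

\paragraph{Tracking a matrix supermartingale.}
Suppose that at step $j$ we see a standard Gaussian vector $\xi_j$ and a vector $y_j\approx A_j\xi_j$, where the matrix $A_j$ is unknown. Set
\[
\lambda=\frac1n,\qquad L=3+\log(1+n),\qquad\eta=\frac1{64L^2}.
\]
Start from $S_0=0$. At step $j$, form the residual $r_j=y_j-S_j\xi_j$ and update
\begin{equation}\label{eq:update}
\widetilde S_j=(I+\eta\,r_j\xi_j^\top)\,S_j\,(I+\eta\,\xi_jr_j^\top)+\lambda\frac{r_jr_j^\top}{|r_j|^2},\qquad
S_{j+1}=\frac{\widetilde S_j}{\max\{1,\tr\widetilde S_j\}}.
\end{equation}
The term with $\lambda$ is omitted if $r_j=0$. It opens a new direction, while the first term adjusts the directions already present.

\begin{proposition}\label{prop:track}
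Let $(\mathcal G_j)$ be a filtration. Suppose that $A_j\succeq0$ is $\mathcal G_j$-measurable with $\tr A_j\le1$, that $\xi_j\sim\mathcal N(0,I)$ is independent of $\mathcal G_j$, that $(\xi_j,y_j)$ is $\mathcal G_{j+1}$-measurable, and that $\E[A_{j+1}\mid\mathcal G_j,\xi_j,y_j]\preceq A_j$. Then
\[
\sum_{j=0}^{n-1}\E\|A_j-S_j\|^2\le256L^3\Big(1+\sum_{j=0}^{n-1}\E\min\{1,|y_j-A_j\xi_j|^2\}\Big).
\]
\end{proposition}

No bound on the speed of $A_j$ is needed. The potential in the proof is affine in $A_j$, so martingale fluctuations cost nothing in expectation.

\paragraph{Probing the covariance with the denoiser.}
Fix a parameter $\theta\ge2b$. In a block $\mathcal I$, put $B=\theta H/|\mathcal I|$ and draw fresh independent standard Gaussian vectors $\xi_0,\dots,\xi_{n-1}$. Set $Y_0=Y_1=0$, and for $2\le j<n$ set
\begin{equation}\label{eq:probe}
Y_j=\frac{\hat m(s_{j-1},\bar U_j+\rho_j\xi_j)-\hat m(s_{j-1},\bar U_j-\rho_j\xi_j)}{2\rho_j},\qquad
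\bar U_j=\frac{s_{j-1}}{s_j}U_j,\quad \rho_j^2=\frac{s_{j-1}}{s_j}\Delta .
\end{equation}
By \eqref{eq:bridge}, each of the two query points has the conditional law of $U_{j-1}$ given $U_j$. This is why $L^2$ accuracy of the denoiser is enough.

\begin{proposition}\label{prop:probe}
Under Assumption~\ref{ass}, in every block,
\[
\sum_{j=0}^{n-1}\E\Big[\indic_{\tr\Sigma_j\le B}\min\{B^2,|Y_j-\Sigma_j\xi_j|^2\}\Big]\le CB^2+\frac C\Delta\sum_{j=0}^{n-1}e(s_j)^2 .
\]
\end{proposition}

\paragraph{From tracking to likelihood.}
The \emph{tracking estimator} runs \eqref{eq:update} afresh in each block with $y_j=Y_j/B$, sets $\hat\Sigma_j=BS_j$, and returns \eqref{eq:estimator}. It makes at most $3K$ calls, and their locations do not depend on the answers. Since $S_j$ has rank at most $j$, it can be stored in factored form.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $\eps,\alpha\in(0,1]$. Suppose that
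\[
K\ge C\alpha^{-3/2}\ell^4\,\frac H\eps\qquad\text{and}\qquad\Eapx\le\frac{c\,\alpha\eps^2}{\ell^3}.
\]
Then the tracking estimator with $\theta=4b/\alpha$ satisfies
\[
\Prob\big(|\widehat F(X_\delta)-\log p_\delta(X_\delta)|\le\eps\big)\ge1-\alpha .
\]
\end{theorem}

\begin{remark}
A condition $\Eapx\lesssim\eps^2$ is unavoidable. The denoiser $\hat m\equiv0$ has $\Eapx\le\eps^2$ for a point mass at $0$ and for a point mass at distance $\eps\sqrt\delta$ from $0$. The two log-likelihoods typically differ by order $\eps$.
\end{remark}

\begin{remark}
For discrete $p$, the theorem also computes the information content $-\log p(Z)$ of a clean sample. Draw $X_\delta$ from $Z$. By Bayes' rule, $-\log p(Z)$ exceeds $\log\varphi_\delta(X_\delta-Z)-\log p_\delta(X_\delta)$ by a nonnegative amount whose mean is the conditional entropy of $Z$ given $X_\delta$. If $p$ has finite entropy, this mean tends to zero with $\delta$.
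\end{remark}

\paragraph{The variational gap.}
The gap is an expectation, so rare samples matter. We control them with the R\'enyi entropy $H_{1/2}=2\log\sum_z\sqrt{p(z)}$, as in \cite{abz}. It is at least the Shannon entropy. Under the sub-exponential assumption of \cite{abz}, with parameter $\nu^2$, it exceeds the Shannon entropy by at most $\nu^2/2$.

\begin{theorem}\label{thm:gap}
Let $p$ be discrete, with $|Z|\le R$ and $H_{1/2}\le H$ for some $H\ge1$. The tracking estimator with $\theta=40\ell$ has
\[
\Gap\le C\ell^8\,\frac{H^2}{K^2}+C\ell^3\Eapx .
\]
The choice $\hat\Sigma_j=0$ has $\Gap\le b^2H/K+\Eapx/2$.
\end{theorem}

The second statement is known \cite{ab,wainwright}. We include it because the two rates together match our lower bound.

\section{Likelihood Is Harder Than Sampling!}
Take $\delta=1$. Let $\mathcal P_H$ be the class of pairs $(p,\hat m)$, in any dimension, such that
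\begin{itemize}
\item $p$ is uniform on at most $e^H$ points of the ball of radius $\sqrt{8H}$;
\item $e(\gamma)^2\le4e^{-H/4}$ for every $\gamma\in[0,1]$.
\end{itemize}
These targets have Shannon and R\'enyi entropy at most $H$, and their denoisers are exponentially accurate.

\begin{theorem}\label{thm:lower}
Let $H\ge C$ and $1\le N\le e^{H/10}$. Consider any randomized algorithm that makes at most $N$ adaptive calls.
\begin{enumerate}
\item[(a)] For some pair in $\mathcal P_H$,
\[
\Prob\Big(|\widehat F(X_1)-\log p_1(X_1)|\ge c\min\big\{\sqrt{H/N},\,H/N\big\}\Big)\ge0.4 .
\]
\item[(b)] If the algorithm is a variational bound, then for some pair in $\mathcal P_H$,
\[
\Gap\ge c\min\{H/N,\ H^2/N^2\}.
\]
\end{enumerate}
In both cases the dimension can be taken to be $O(H+N)$.
\end{theorem}

The obstacle is not the error of the denoiser. The proof gives the same bounds for Gaussian targets with $I(Z;X_1)\le H$ and the exact denoiser.

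\begin{corollary}\label{cor}
Let $H\ge C$ and $e^{-H/20}\le\eps\le1$. The least number $N_*$ of calls that achieves error at most $\eps$ with probability $0.9$ on all of $\mathcal P_H$ satisfies
\[
c\,\frac H\eps\le N_*\le C\,\frac H\eps\log^4\frac H\eps .
\]
For $C\log H\le N\le e^{H/10}$, the least worst-case gap on $\mathcal P_H$ of a variational bound with $N$ calls is $\min\{H/N,H^2/N^2\}$, up to factors polylogarithmic in $HN$.
\end{corollary}

\begin{proof}
On $\mathcal P_H$ we have $\ell=O(\log(HK))$ and $\Eapx\le4e^{-H/4}$. In the stated ranges, this meets the condition of Theorem~\ref{thm:upper} and is absorbed by the main terms of Theorem~\ref{thm:gap}. The lower bounds are Theorem~\ref{thm:lower}.
\end{proof}

By \cite[Theorem 1.1]{settling}, sampling from $p_1$ on the class $\mathcal P_H$ takes $\sqrt H$ calls, up to polylogarithmic factors in the dimension and the accuracy. So evaluating a likelihood to one nat costs about the square of the number of calls needed for a sample.

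The corollary also gives the MMSE area an operational meaning. For $N\le H$, no variational bound improves on it in the worst case, apart from logarithms. For $N\ge H$, the best possible gap is its square.

\section{Future work}
The powers of $\ell$ and the constant in $\eta$ are not optimized, and we have not tested the estimator numerically. Its advantage begins when $K$ exceeds $H$ by a polylogarithmic factor. That is the regime of errors below one nat, which matters for importance weights. For $N\ll H$ we have determined the best variational bound, but not the best unconstrained estimator. We do not know the full range of $N$ in which the lower bound $\sqrt{H/N}$ is attained.

Our lower bounds concern the early-stopped density $p_\delta$, and for small $\eps$ they use dimension of order $H/\eps$. The cost of high accuracy in a fixed dimension is open. So is the cost when the denoiser is also available at noise levels small enough to resolve every atom.

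\newpage
\appendix

\section{Proof of Proposition~\ref{prop:error}}
The number $e^{F_j}$ is the ratio of the densities of $\mathcal N(\Delta\hat m_j,\Delta I+\Delta^2\hat\Sigma_j)$ and $\mathcal N(0,\Delta I)$ at $U_{j+1}-U_j$. If $x$ has density $\varphi_\delta$, the sampled grid values are those of a standard Brownian motion. Under that law each $e^{F_j}$ has conditional mean one given the past and the auxiliary randomness. Hence $\int\E e^{\widehat F(x)}dx=1$.

Now let $x=X_\delta$. Enlarge the filtration by the auxiliary randomness. It is independent of $(Z,U)$, so \eqref{eq:filter} still holds. On $[s_j,s_{j+1}]$ write
\[
T=T_{s-s_j}(\hat\Sigma_j),\qquad v=U_s-U_j-(s-s_j)\hat m_j .
\]
We have $dT=-T^2ds$ and $d\log\det(I+(s-s_j)\hat\Sigma_j)=\tr T\,ds$. Let $F_j(s)$ be \eqref{eq:Fj} with $s-s_j$ and $U_s$ in place of $\Delta$ and $U_{j+1}$. In It\^o's formula for $F_j(s)$ the two trace terms cancel, and we get
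\[
dF_j(s)=\langle\widetilde M,dU\rangle-\tfrac12|\widetilde M|^2ds,\qquad d\widetilde M=T(dU-\widetilde M\,ds).
\]
Subtract the first identity from the last one in \eqref{eq:filter}, substitute $dU=M\,ds+d\bar W$, and use \eqref{eq:density}. This gives \eqref{eq:error}.

The second identity gives $da=(\Sigma-T)\,d\bar W-Ta\,ds$. Since $T\succeq0$,
\[
d|a|^2\le2\langle a,(\Sigma-T)\,d\bar W\rangle+\|\Sigma-T\|^2ds .
\]
The matrices $\Sigma$ and $T$ are bounded and $\E|a_{s_j}|^2=e(s_j)^2<\infty$, so the stochastic integral is a martingale. Therefore, for $s\in[s_j,s_{j+1})$,
\[
\E\big[|a_s|^2\indic_{s<\tau}\big]\le\E\big[|a_{s\wedge\tau}|^2\indic_{s_j<\tau}\big]
\le e(s_j)^2+\E\int_{s_j}^{s_{j+1}}\|\Sigma_t-T_{t-s_j}(\hat\Sigma_j)\|^2\indic_{t<\tau}\,dt .
\]
Integrating over $s$ and summing over $j$ proves \eqref{eq:energy}.\qed

\section{Proof of Proposition~\ref{prop:track}}
For $A,S\succeq0$ define
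\[
V(A,S)=\tr S-\tr\big(A\log(I+S/\lambda)\big).
\]
If $\tr A\le1$ and $\tr S\le1$, then $-\log(1+n)\le V\le1$, so any two such values differ by at most $L$. We first prove a deterministic bound for one update.

\begin{lemma}\label{lem:step}
Let $A,S\succeq0$ have trace at most one, and put $D=A-S$. There are matrices $J$ and $\Xi\succeq0$, depending only on $A$ and $S$, with
\[
\tr(DJ)\ge\|D\|^2,\qquad\|J\|\le L\|D\|,\qquad\tr\Xi\le L,
\]
and with the following property. For all vectors $r,\xi$, the matrix $S_+$ produced from $(S,r,\xi)$ by \eqref{eq:update} satisfies
\begin{equation}\label{eq:step}
V(A,S_+)-V(A,S)\le\lambda-2\eta\,r^\top J\xi+\eta^2|r|^2\,\xi^\top\Xi\,\xi .
\end{equation}
\end{lemma}

\begin{proof}
Let $G=\eta r\xi^\top$ and $q=r/|r|$, with $q=0$ if $r=0$. Then $\widetilde S=(I+G)S(I+G)^\top+\lambda qq^\top$. For $\kappa>0$,
\[
\kappa\frac{d}{d\kappa}V(A,\kappa\widetilde S)=\kappa\tr\widetilde S-\tr\big(A\,\kappa\widetilde S(\kappa\widetilde S+\lambda I)^{-1}\big)\ge\kappa\tr\widetilde S-1 .
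\]
So the normalization in \eqref{eq:update} does not increase $V$, and it is enough to bound $V(A,\widetilde S)$. First,
\begin{equation}\label{eq:trace}
\tr\widetilde S-\tr S\le\lambda+2\eta\,r^\top S\xi+\eta^2|r|^2\xi^\top S\xi .
\end{equation}

Write $Q_t=(S+tI)^{-1}$ and $S_\lambda=S+\lambda I$, so that
\begin{equation}\label{eq:log}
\log(I+S/\lambda)=\int_\lambda^\infty(t^{-1}I-Q_t)\,dt .
\end{equation}
Fix $t\ge\lambda$ and $z\in\R^d$, and put $w=Q_tz$. Consider the block matrix and the block vector
\[
\mathsf F=\big[(I+G)S^{1/2},\ \sqrt\lambda\,q,\ \sqrt t\,I\big],\qquad
\mathsf h=\Big(S^{1/2}w,\ \sqrt\lambda\,\eta|r|\langle\xi,w\rangle,\ \frac{tw-GS_\lambda w}{\sqrt t}\Big).
\]
Then $\mathsf F\mathsf F^\top=\widetilde S+tI$, and
\[
\mathsf F\mathsf h=(I+G)Sw+\lambda Gw+tw-GS_\lambda w=z .
\]
Since $\mathsf F^\top(\mathsf F\mathsf F^\top)^{-1}\mathsf F$ is an orthogonal projection,
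\[
z^\top(\widetilde S+tI)^{-1}z\le|\mathsf h|^2=z^\top Q_tz-2w^\top GS_\lambda w+\lambda|Gw|^2+t^{-1}|GS_\lambda w|^2 .
\]
Write $A$ as a sum of matrices $zz^\top$, add the corresponding inequalities, and integrate over $t$ using \eqref{eq:log} for $S$ and for $\widetilde S$. Together with \eqref{eq:trace}, this gives \eqref{eq:step} with
\[
J=\int_\lambda^\infty Q_tAQ_tS_\lambda\,dt-S,\qquad
\Xi=S+\int_\lambda^\infty\big(\lambda Q_tAQ_t+t^{-1}S_\lambda Q_tAQ_tS_\lambda\big)\,dt .
\]

It remains to check the three bounds. For $t\ge\lambda$, the operator norm of $S_\lambda Q_t$ is at most $(1+\lambda)/(1+t)\le1$, and
\begin{equation}\label{eq:logint}
\int_\lambda^\infty\frac{1+\lambda}{t(1+t)}\,dt=(1+\lambda)\log(1+1/\lambda)\le L-2 .
\end{equation}
Hence $\tr\Xi\le1+\lambda\int_\lambda^\infty t^{-2}dt+(L-2)=L$.

Since $\int_\lambda^\infty Q_t^2\,dt=S_\lambda^{-1}$, we have $J=\int_\lambda^\infty Q_tDQ_tS_\lambda\,dt$. In an eigenbasis of $S$, with eigenvalues $\sigma_i$, this reads
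\[
J_{ik}=\omega_{ik}D_{ik},\qquad\omega_{ik}=\int_\lambda^\infty\frac{(\sigma_k+\lambda)\,dt}{(\sigma_i+t)(\sigma_k+t)} .
\]
By \eqref{eq:logint}, $0\le\omega_{ik}\le L$, so $\|J\|\le L\|D\|$. The inequality $(\sigma_i+t)(\sigma_k+t)\le(\frac{\sigma_i+\sigma_k}2+t)^2$ gives $\omega_{ik}+\omega_{ki}\ge2$. As $D$ is symmetric, $\tr(DJ)=\sum_{i,k}\omega_{ik}D_{ik}^2\ge\|D\|^2$.
\end{proof}

We now prove the proposition. Fix $j$, condition on $\mathcal G_j$, and drop the index $j$. Put $\zeta=y-A\xi$, so that $r=D\xi+\zeta$. Let $\bar\zeta=\min\{1,|\zeta|\}$ and $\nu^2=\E\bar\zeta^2$. Note that $\|D\|^2\le\|A\|^2+\|S\|^2\le2$.

Let $\mathcal B$ be the event that $|\zeta|>1$ or $\xi^\top\Xi\xi>8L^2$. Since $\tr\Xi\le L$, Jensen's inequality gives $\E\exp(\xi^\top\Xi\xi/(4L))\le\sqrt2$. Hence
\[
\Prob(\mathcal B)\le\nu^2+\sqrt2\,e^{-2L}\le\nu^2+1/n .
\]
We use Lemma~\ref{lem:step} off $\mathcal B$, and the trivial bound $L$ on $\mathcal B$. In both cases,
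\begin{align*}
V(A,S_+)-V(A,S)\le{}&\lambda-2\eta\,\xi^\top DJ\xi+2\eta\bar\zeta\,|J\xi|+16L^2\eta^2\big(|D\xi|^2+\bar\zeta^2\big)\\
&+\big(L+2\eta|D\xi||J\xi|\big)\indic_{\mathcal B}.
\end{align*}
We take expectations term by term. Recall that $\eta L^2=1/64$, and that $\E|P\xi|^4\le3\|P\|^4$ for every matrix $P$. We obtain
\begin{align*}
-2\eta\,\E\,\xi^\top DJ\xi&\le-2\eta\|D\|^2,\\
2\eta\,\E\,\bar\zeta|J\xi|&\le2\eta L\nu\|D\|\le\tfrac\eta4\|D\|^2+\tfrac1{16}\nu^2,\\
16L^2\eta^2\,\E\big(|D\xi|^2+\bar\zeta^2\big)&=\tfrac\eta4\big(\|D\|^2+\nu^2\big),\\
2\eta\,\E\,|D\xi||J\xi|\indic_{\mathcal B}&\le2\sqrt3\,\eta L\|D\|^2\sqrt{\Prob(\mathcal B)}\le\tfrac\eta2\|D\|^2+\Prob(\mathcal B).
\end{align*}
Adding these bounds and removing the conditioning,
\begin{equation}\label{eq:descent}
\E\big[V(A_j,S_{j+1})-V(A_j,S_j)\big]\le-\eta\,\E\|A_j-S_j\|^2+(L+2)\big(\E\bar\zeta_j^2+1/n\big).
\end{equation}

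Next we change the first argument of $V$. The matrix $S_{j+1}$ is determined by $\mathcal G_j,\xi_j,y_j$, and $0\preceq\log(I+S_{j+1}/\lambda)\preceq LI$. The supermartingale property therefore gives
\begin{equation}\label{eq:drift}
\E\big[V(A_{j+1},S_{j+1})-V(A_j,S_{j+1})\big]\le L\,\E\big[\tr A_j-\tr A_{j+1}\big].
\end{equation}
Sum \eqref{eq:descent} and \eqref{eq:drift} over $j$, and use $V(A_0,S_0)=0$ and $V\ge-L$:
\[
\eta\sum_j\E\|A_j-S_j\|^2\le2L+(L+2)\Big(1+\sum_j\E\bar\zeta_j^2\Big)\le4L\Big(1+\sum_j\E\bar\zeta_j^2\Big).
\]
Since $4L/\eta=256L^3$, the proof is complete.\qed

\section{Proof of Proposition~\ref{prop:probe}}
Fix a block $\mathcal I$ and put $\mu=\mmse(s_0)$. In the first block $|\mathcal I|\mu\le|\mathcal I|R^2\le1$. In the other blocks $|\mathcal I|=s_0$, and \eqref{eq:facts} gives $s_0\mu\le2I(Z;U_{s_0})\le2H$. Hence in every block
\begin{equation}\label{eq:mu}
|\mathcal I|\mu\le2H,\qquad\frac\mu B\le\frac2\theta\le\frac1b .
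\end{equation}
We need to bound the increments of $\Sigma$ using only this first moment.

\begin{lemma}\label{lem:incr}
For times $s_0=t_0\le t_1\le\dots\le t_k$ and any $\kappa>0$,
\[
\sum_{i=1}^k\E\Big[\|\Sigma_{t_i}-\Sigma_{t_{i-1}}\|^2\,\indic_{\max\{\|\Sigma_{t_{i-1}}\|,\|\Sigma_{t_i}\|\}\le\kappa}\Big]\le6\kappa\mu .
\]
\end{lemma}

\begin{proof}
The function $\Theta(A)=\sqrt{\kappa^2+\|A\|^2}$ is convex. Its Hessian is at least $\kappa^2/\Theta^3$, which is at least $1/(3\kappa)$ on the ball $\|A\|\le\kappa$. So the $i$th summand is at most $6\kappa$ times
\[
\E\big[\Theta(\Sigma_{t_i})-\Theta(\Sigma_{t_{i-1}})-\langle\nabla\Theta(\Sigma_{t_{i-1}}),\Sigma_{t_i}-\Sigma_{t_{i-1}}\rangle\big].
\]
For $A\succeq0$ we have $0\preceq\nabla\Theta(A)=A/\Theta(A)\preceq I$. By \eqref{eq:facts}, the gradient term contributes at most $\mmse(t_{i-1})-\mmse(t_i)$. The remaining terms telescope to at most $\E\|\Sigma_{t_k}\|\le\mmse(t_k)$. The total is at most $\mmse(t_0)=\mu$.
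\end{proof}

The terms $j=0,1$ of the proposition contribute at most $2B^2$. Let $j\ge2$. Then $s_{j-1}\ge\Delta$, so $\rho_j^2\ge\Delta/2$. Let $Y_j^*$ be \eqref{eq:probe} with $m$ in place of $\hat m$. Both query points have the law of $U_{j-1}$, so
\[
\E|Y_j-Y_j^*|^2\le e(s_{j-1})^2/\rho_j^2\le2e(s_{j-1})^2/\Delta .
\]
It remains to bound the sum with $Y_j^*$ in place of $Y_j$ by $CB^2$.

We use the rotation argument of Maurey and Pisier \cite{pisier}. Let $\xi'$ be an independent copy of $\xi_j$, and put $\xi(\phi)=\xi_j\cos\phi+\xi'\sin\phi$. This path runs from $\xi_j$ to $-\xi_j$ as $\phi$ runs over $[0,\pi]$, so
\[
Y_j^*-\Sigma_j\xi_j=-\frac12\int_0^\pi\big[\Sigma(s_{j-1},\bar U_j+\rho_j\xi(\phi))-\Sigma_j\big]\dot\xi(\phi)\,d\phi .
\]
For each $\phi$, the pair $(\bar U_j+\rho_j\xi(\phi),U_j)$ has the law of $(U_{j-1},U_j)$, and $\dot\xi(\phi)$ is a standard Gaussian vector independent of this pair.

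Let $\psi(u)=2B(\sqrt{B^2+u}-B)$. This function is concave with $\psi(0)=0$, the map $x\mapsto\psi(|x|^2)$ is convex, and
\[
\tfrac12\min\{u,B^2\}\le\psi(u)\le\min\{u,2B\sqrt u\}.
\]
Apply Jensen's inequality first to the average over $\phi$ and then to the average over $\dot\xi(\phi)$. This gives
\begin{equation}\label{eq:pisier}
\E\big[\indic_{\tr\Sigma_j\le B}\,\psi(|Y_j^*-\Sigma_j\xi_j|^2)\big]\le\frac{\pi^2}4\,\E\big[\indic_{\tr\Sigma_j\le B}\,\psi(\|\Sigma_{j-1}-\Sigma_j\|^2)\big].
\end{equation}

We sum the last expectation over $j$, splitting according to the size of $\Sigma_{j-1}$. Note that $\|\Sigma_j\|\le B$ on the indicated event. Also $\|\Sigma_{j-1}\|\le R^2\le2^bB$, because $B\ge1/\Gamma$.
\begin{itemize}
\item The event $\|\Sigma_{j-1}\|\le2B$ contributes at most $12B\mu$, by Lemma~\ref{lem:incr} with $\kappa=2B$.
\item Suppose that $2^{i-1}B<\|\Sigma_{j-1}\|\le2^iB$, where $2\le i\le b$. Then $\|\Sigma_{j-1}-\Sigma_j\|\ge2^{i-2}B$, so
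\[
\psi(\|\Sigma_{j-1}-\Sigma_j\|^2)\le2B\|\Sigma_{j-1}-\Sigma_j\|\le2^{3-i}\|\Sigma_{j-1}-\Sigma_j\|^2 .
\]
By Lemma~\ref{lem:incr} with $\kappa=2^iB$, this event contributes at most $48B\mu$.
\end{itemize}
The total is at most $48bB\mu$, which is at most $48B^2$ by \eqref{eq:mu}. With \eqref{eq:pisier} and the lower bound on $\psi$, this proves the proposition.\qed

\section{Proof of Theorem~\ref{thm:upper}}
We first allow any $\theta\ge2b$. For a block $\mathcal I$, let $\tau=\inf\{s\in\mathcal I:\tr\Sigma_s\ge B\}$, with $\inf\emptyset=\infty$. The process $\tr\Sigma_s$ is a continuous nonnegative supermartingale. By the maximal inequality and \eqref{eq:mu},
\begin{equation}\label{eq:ville}
\Prob(\tau<\infty)\le\mu/B\le2/\theta .
\end{equation}

Consider a second run of \eqref{eq:update}, with the same $\xi_j$ and with
\[
y_j=\indic_{s_j<\tau}Y_j/B,\qquad A_j=\indic_{s_j<\tau}\Sigma_j/B,\qquad\mathcal G_j=\mathcal F_{s_j}\vee\sigma(\xi_0,\dots,\xi_{j-1}).
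\]
On the event $s_j<\tau$, this run produces the same $S_j$ as the actual one. The vector $y_j$ is determined by $\mathcal F_{s_j}$ and $\xi_j$, and the probes are independent of $U$. Therefore
\[
\E[A_{j+1}\mid\mathcal G_j,\xi_j,y_j]\preceq\indic_{s_j<\tau}\,\E[\Sigma_{j+1}\mid\mathcal F_{s_j}]/B\preceq A_j .
\]
So Proposition~\ref{prop:track} applies. With Proposition~\ref{prop:probe} and $L\le4\ell$, it gives
\begin{equation}\label{eq:tracked}
\sum_{j=0}^{n-1}\E\big[\|\Sigma_j-\hat\Sigma_j\|^2\indic_{s_j<\tau}\big]\le C\ell^3\Big(B^2+\frac1\Delta\sum_{j=0}^{n-1}e(s_j)^2\Big).
\end{equation}

For $A,S\succeq0$ and $u\ge0$ we have $T_u(A)-T_u(S)=(I+uA)^{-1}(A-S)(I+uS)^{-1}$, so $T_u$ is $1$-Lipschitz in Frobenius norm. Comparing eigenvalues gives $\|A-T_u(A)\|^2\le u\,(\tr A)\|A\|^2$. Hence, for $s\in[s_j,s_{j+1}]$ with $s<\tau$,
\[
\|\Sigma_s-T_{s-s_j}(\hat\Sigma_j)\|^2\le3\Delta B\|\Sigma_s\|^2+3\|\Sigma_s-\Sigma_j\|^2+3\|\Sigma_j-\hat\Sigma_j\|^2 .
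\]
Multiply by $\indic_{s<\tau}$, take expectations, and integrate over the block.
\begin{itemize}
\item The first term gives at most $3\Delta B\mu$, by \eqref{eq:facts}.
\item For the second, fix $u\in[0,\Delta]$ and apply Lemma~\ref{lem:incr} with $\kappa=B$ to the times $s_0,s_0+u,s_1,s_1+u,\dots$. Integrating over $u$ gives at most $18\Delta B\mu$.
\item The third gives at most $3\Delta$ times \eqref{eq:tracked}.
\end{itemize}
Since $\mu\le B$, the right side of \eqref{eq:energy} is at most $C\ell^3\big(\Delta^2B^2+\Delta\sum_je(s_j)^2\big)$. Moreover $\Delta B=b\theta H/K$. Let $\mathcal D$ be the sum of the right sides of \eqref{eq:energy} over all blocks. We have shown that
\begin{equation}\label{eq:D}
\mathcal D\le C\ell^3\Big(\frac{b^3\theta^2H^2}{K^2}+\Eapx\Big).
\end{equation}

Now take $\theta=4b/\alpha$. Under the hypotheses of the theorem, \eqref{eq:D} gives $\mathcal D\le\alpha\eps^2/16$. Let $\bar a_s=a_s\indic_{s<\tau}$, where $\tau$ is the stopping time of the block that contains $s$. Then $\E\int_0^\Gamma|\bar a_s|^2ds\le\mathcal D$. By It\^o's isometry and Markov's inequality,
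\[
\Prob\Big(\Big|\int_0^\Gamma\langle\bar a_s,d\bar W_s\rangle\Big|>\frac\eps2\Big)\le\frac\alpha4,\qquad
\Prob\Big(\frac12\int_0^\Gamma|\bar a_s|^2ds>\frac\eps2\Big)\le\frac\alpha4 .
\]
By \eqref{eq:ville}, all $b$ stopping times are infinite with probability at least $1-\alpha/2$. On that event $\bar a=a$, and the theorem follows from \eqref{eq:error}.\qed

\section{Proof of Theorem~\ref{thm:gap}}
Assumption~\ref{ass} holds because $I(Z;X_\delta)\le H_{1/2}$. By \eqref{eq:energy} with $\tau=\infty$, the process $a$ is square integrable. So \eqref{eq:error} gives $\Gap=\frac12\E\int_0^\Gamma|a_s|^2ds$.

If $\hat\Sigma_j=0$, the last term of \eqref{eq:energy} is at most $\Delta\mu\le2H/n$, by \eqref{eq:facts} and \eqref{eq:mu}. Summing over the $b$ blocks proves the second statement.

For the first statement, we show that the stopping times of the previous proof are very unlikely to be finite. In the first block $\tr\Sigma_s\le R^2<B$, so $\tau=\infty$. Consider a block $[\gamma,2\gamma]$. As in \cite{abz}, let $Z'$ be a conditionally independent copy of $Z$ given $X_t$, where $t=1/\gamma$. Since $p_t(x)\ge\sqrt{p(z)\varphi_t(x-z)\,p(z')\varphi_t(x-z')}$,
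\[
\Prob(Z=z,Z'=z')=\int\frac{p(z)\varphi_t(x-z)\,p(z')\varphi_t(x-z')}{p_t(x)}\,dx\le\sqrt{p(z)p(z')}\,e^{-\gamma|z-z'|^2/8}.
\]
By Jensen's inequality,
\[
\E e^{\gamma|Z-M_\gamma|^2/8}\le\E e^{\gamma|Z-Z'|^2/8}\le\Big(\sum_z\sqrt{p(z)}\Big)^2\le e^{H}.
\]
For $s\ge\gamma$ we have $\tr\Sigma_s\le\E[|Z-M_\gamma|^2\mid\mathcal F_s]$. So $e^{\gamma\tr\Sigma_s/8}$ is bounded by the martingale $\E[e^{\gamma|Z-M_\gamma|^2/8}\mid\mathcal F_s]$. Since $\gamma B=40\ell H$, the maximal inequality gives
\[
\Prob(\tau<\infty)\le e^{H-5\ell H}\le e^{-4\ell}.
\]

Now use \eqref{eq:energy} without stopping, and split its last integral according to whether $s<\tau$. The integrand never exceeds $R^4+B^2$. So the part with $s\ge\tau$ contributes, in each block, at most
\[
|\mathcal I|^2(R^4+B^2)e^{-4\ell}\le(\Gamma^2R^4+\theta^2H^2)e^{-4\ell}\le\frac{1+\theta^2H^2}{K^2}.
\]
The remaining parts add up to $\mathcal D$. The bound \eqref{eq:D} with $\theta=40\ell$ completes the proof.\qed

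\section{Proof of Theorem~\ref{thm:lower}}
The proof has three steps. We first show that the rank of a Gaussian target is hard to determine. We then replace the Gaussian by a code in $\mathcal P_H$. Finally we read the rank off the log-likelihood.

Set
\[
k=\lceil\max\{H,200N\}\rceil,\qquad d=4k,\qquad\sigma^2=\frac H{8k}\le\frac18 .
\]
Let $h\in[1,k]$ be an integer, chosen below. Under hypothesis $i\in\{0,1\}$, let $P$ be a uniformly random orthogonal projection in $\R^d$ of rank $k_i=k+ih$. The Gaussian target $\mathcal N(0,\sigma^2P)$ has exact denoiser
\begin{equation}\label{eq:oracle}
\hat m(\gamma,u)=\frac{\sigma^2}{1+\gamma\sigma^2}\,Pu .
\end{equation}
Its test point $X$ has the density $g_P$ of $\mathcal N(0,I+\sigma^2P)$. A call reveals no more than one product $Pu$. We also give $PX$ to the algorithm for free. Let $\mathbb T_i$ be the law of the transcript under hypothesis $i$. The transcript consists of the algorithm's random seed, $X$, $PX$, and all queries and answers.

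\begin{lemma}\label{lem:rank}
$\KL(\mathbb T_0\|\mathbb T_1)\le4Nh^2/k$.
\end{lemma}

\begin{proof}
We first compare chi-square laws. The KL divergence between two gamma laws with the same scale is a Bregman divergence of the log-gamma function, whose second derivative is at most $2/x$ for $x\ge1$. So two chi-square laws whose degrees of freedom differ by $h$, and are both at least $k/2$, have KL divergence at most $\frac12(h/2)^2(8/k)=h^2/k$.

Count $(X,PX)$ as the first round. The squared lengths of $PX$ and $X-PX$ are independent, with laws $(1+\sigma^2)\chi^2_{k_i}$ and $\chi^2_{d-k_i}$. Their directions form a uniformly random orthonormal pair, independent of the lengths. So the first round contributes at most $2h^2/k$.

After $t$ rounds, let $\mathcal W$ be the span of all vectors queried or received. Inductively, $\mathcal W$ is $P$-invariant, it has dimension $2t$, and $P$ has rank $t$ on it. Conjugating $P$ by an orthogonal map that fixes $\mathcal W$ pointwise changes neither the prior of $P$, nor $g_P(X)$, nor any answer so far. Hence, given the transcript, the restriction of $P$ to $\mathcal W^\perp$ is a uniformly random projection of rank $k_i-t$.

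The algorithm already knows $P$ on $\mathcal W$, so we may assume that its next query is a unit vector $w\in\mathcal W^\perp$. The answer is
\[
Pw=\beta w+\sqrt{\beta(1-\beta)}\,w',\qquad
\beta\overset d=\frac{\chi^2_{k_i-t}}{\chi^2_{k_i-t}+\chi^2_{d-k_i-t}},
\]
with independent chi-square variables. Here $w'$ is independent of $\beta$ and uniform on the unit sphere of $\mathcal W^\perp\cap w^\perp$. Almost surely $0<\beta<1$, which continues the induction.

Only the law of $\beta$ depends on $i$. Since $t\le N\le k/2$, all degrees of freedom are at least $k/2$. By data processing, the round contributes at most $2h^2/k$. The chain rule gives a total of $2(N+1)h^2/k\le4Nh^2/k$.
\end{proof}

Given $P$, draw $\lfloor e^H\rfloor$ independent points from $\mathcal N(0,\sigma^2P)$, and let $p$ be uniform on them. We keep the denoiser \eqref{eq:oracle}. Call the code \emph{good} if $(p,\hat m)\in\mathcal P_H$ and $\KL(p_1\|g_P)\le e^{-H/4}$.

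\begin{lemma}\label{lem:code}
For every $P$ of rank at most $2k$, the code is good with probability at least $1-3e^{-H/4}$.
\end{lemma}

\begin{proof}
A codeword $z$ satisfies $\E e^{|z|^2/4}\le(1-\sigma^2/2)^{-k}\le e^{H/8}$. By a union bound, all codewords have $|z|^2\le8H$ except with probability $e^{-7H/8}$.

Let $\kappa$ be the KL divergence of the law of $U_2$ under the code from its law under the Gaussian target. We bound it by the $\chi^2$ divergence. The density of $U_2$ under the code is an average of $\lfloor e^H\rfloor$ independent terms, whose mean is the Gaussian density. In a scalar Gaussian channel with Gaussian input and SNR $2\sigma^2$, the ratio of the joint density to the product of its marginals has second moment $1+2\sigma^2$ under that product. Hence
\[
\E\kappa\le\frac{(1+2\sigma^2)^{2k}}{\lfloor e^H\rfloor}\le2e^{-H/2},
\]
and $\kappa\le e^{-H/4}$ except with probability $2e^{-H/4}$. By data processing, $\KL(p_1\|g_P)\le\kappa$.

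It remains to show that $e(\gamma)^2\le4\kappa$ for all $\gamma\le1$. By \eqref{eq:bridge}, the KL divergence between the two laws of $(U_\gamma,U_2)$ also equals $\kappa$. Condition on $U_\gamma$. Under the Gaussian target, $U_2-U_\gamma$ is Gaussian with mean $(2-\gamma)\hat m(\gamma,U_\gamma)$. Its covariance is at most $\big((2-\gamma)+(2-\gamma)^2\sigma^2\big)I\preceq2(2-\gamma)^2I$. Under the code, its mean is $(2-\gamma)M_\gamma$. The KL divergence of any law from a Gaussian with covariance at most $vI$ is at least the squared distance of the means divided by $2v$. The chain rule therefore gives $\kappa\ge e(\gamma)^2/4$.
\end{proof}

Now draw $P$, then the code, then $X\sim p_1$. Averaged over the code, $X$ has density $g_P$, and the denoiser depends only on $P$. So the transcript still has law $\mathbb T_i$. We have
\[
\log g_P(X)=\log\varphi_1(X)+\frac{\sigma^2|PX|^2}{2(1+\sigma^2)}-\frac{k_i}2\log(1+\sigma^2).
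\]
Thus there is a single function $Y$ of the transcript such that, under hypothesis $i$,
\begin{equation}\label{eq:shift}
\log g_P(X)-\widehat F(X)=Y-i\omega,\qquad\omega=\frac h2\log(1+\sigma^2)\ge\frac{h\sigma^2}4 .
\end{equation}

\paragraph{Proof of (a).}
Take $h=\lfloor\sqrt{k/(200N)}\rfloor\ge1$. Then
\[
\omega\ge\frac{cH}{\sqrt{kN}}\ge c\min\{\sqrt{H/N},H/N\}.
\]
By Lemma~\ref{lem:rank} and Pinsker's inequality, $\mathbb T_0$ and $\mathbb T_1$ are within $0.1$ in total variation. The events $|Y|<\omega/2$ and $|Y-\omega|<\omega/2$ are disjoint. So under one of the two hypotheses,
\[
\Prob\big(|\log g_P(X)-\widehat F(X)|\ge\omega/2\big)\ge0.45 .
\]

Fix a good code. The negative part of $\log(p_1/g_P)$ is at most $(g_P/p_1-1)_+$, whose mean under $p_1$ is the total variation distance. By Pinsker's inequality, $\E|\log(p_1/g_P)(X)|\le3e^{-H/8}$. Since $\omega\ge ce^{-H/10}$ and $H\ge C$, Markov's inequality gives
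\[
\Prob\big(|\log(p_1/g_P)(X)|\ge\omega/4\big)\le0.01 .
\]
By Lemma~\ref{lem:code}, the code is bad with probability at most $0.01$. Hence, with probability at least $0.4$, the code is good and $|\log p_1(X)-\widehat F(X)|\ge\omega/4$. Some $P$ and some good code achieve at least this probability.

\paragraph{Proof of (b).}
Let $c_0>0$ be a small universal constant. Suppose first that $N\ge c_0H$. For a variational bound, $D=\log p_1(X)-\widehat F(X)$ satisfies $\E e^{-D}\le1$. Hence
\[
\Gap=\E D\ge\E[D+e^{-D}-1]\ge c\,\E\min\{D^2,1\}.
\]
By (a), this is at least $c\min\{1,H^2/N^2\}$ for some pair in $\mathcal P_H$. Since $H/N\le1/c_0$, the claim follows in this range.

Now suppose that $N<c_0H$. Then $k=\lceil H\rceil$ and $\sigma^2\ge1/9$. Take $h=\lfloor k/(600N)\rfloor$, so that
\[
\omega\ge h/36,\qquad\KL(\mathbb T_0\|\mathbb T_1)\le h/150 .
\]
The defining property of a variational bound, used under hypothesis $1$ together with \eqref{eq:shift}, gives $\E_{\mathbb T_1}e^{-Y}\le e^{-\omega}$.

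Let $\mathbb T_0'$ be the law of the transcript under hypothesis $0$, conditioned on the code being good. Then $d\mathbb T_0'/d\mathbb T_0\le2$. The negative part of $\log(d\mathbb T_0/d\mathbb T_1)$ has mean at most one under $\mathbb T_0$. Therefore
\[
\KL(\mathbb T_0'\|\mathbb T_1)\le\log2+2\,\E_{\mathbb T_0}\Big(\log\frac{d\mathbb T_0}{d\mathbb T_1}\Big)_+\le3+\frac h{75}.
\]
By the Donsker--Varadhan inequality,
\[
\E_{\mathbb T_0'}Y\ge-\log\E_{\mathbb T_1}e^{-Y}-\KL(\mathbb T_0'\|\mathbb T_1)\ge\frac h{36}-\frac h{75}-3\ge c\,\frac HN,
\]
provided that $c_0$ is small enough. Under hypothesis $0$, the gap of a given pair $(p,\hat m)$ equals $\E[Y\mid P,p]+\KL(p_1\|g_P)$, which is at least $\E[Y\mid P,p]$. Averaging over $P$ and the good codes shows that some pair in $\mathcal P_H$ has gap at least $cH/N$.\qed

\end{document}
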